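\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{Minimum Channel Decoding Energy for Wireless Federated Learning With Feedback: Tight Bounds and Code Design in a Planar Circuit Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Channel decoding can take a large share of a client's energy in wireless federated learning (FL), whereas computation at the server is cheap. This paper determines how much of the clients' decoding work the server can take over through a reliable uplink. Decoding energy is measured in bit-meters on a planar circuit. The $K$ clients hear a common broadcast through independent copies of a binary-input channel with finitely many outputs and positive transition probabilities. Let $b$ be the target bit error rate (BER) and $\Lambda=\min\{\log 2K,\log(1/b)\}$. For messages longer than a constant times $\log(1/b)$, the minimum reception and decoding energy per bit is $\Theta(\Lambda^{1/3})$. At any fixed rate below capacity, the minimum decoding energy per bit is $\mathcal{O}(\Lambda^{1/2})$, and this is tight for large $\Lambda$. Feedback thus keeps the energy per bit bounded as $b\to0$ for a fixed population, but saves at most a constant factor once $K$ reaches a fixed power of $1/b$. The lower bounds allow early termination and a server that knows all channel noise in advance. We then determine, up to constant factors, the downlink energy of two learning problems in which the clients must hold accurate models in binary registers: non-convex stochastic training with receivers that are reset every round, and strongly convex training with exact gradients. In the latter, with a fixed condition number, at least $R$ parameters, and bounded average downlink energy per parameter per round, the best error after $R$ rounds is $\exp(-\Theta(\max\{R/(\log 2K)^{1/3},R^{3/4}\}))$.
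\end{abstract}

\section{Introduction}

\subsection{Motivation}
In federated learning (FL) \cite{mcmahan}, battery-powered clients download a large model many times. Using measurements of fabricated chips, Qu, Mao, Song, and Tsui \cite{qu} found that decoding these downloads can cost a client more than either its transceiver or its local training. They showed that a bit error rate (BER) proportional to $(r+1)^{-2}$ in round $r$ preserves the error-free convergence rate. Adapting the number of decoder iterations to this rule saved about 20\% of the decoding energy. Their guideline still calls for a decoding effort that grows without bound during training, and it leaves open how little energy would suffice.

Other studies of a noisy downlink also give sufficient conditions and particular designs. These include power control and noise-aware convergence analyses \cite{amiri,wei,upadhyay}, periodic resynchronization \cite{zhangmou}, differential coding on several timescales \cite{hu}, and rateless broadcast with side information \cite{qin}. They do not bound the energy of the decoding circuit from below.

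Such lower bounds are known for one-way communication. The number of message-passing iterations must diverge as the error probability $P_e$ vanishes \cite{waterslide,gws}. In the information-friction model, which charges for the number of bits moved times the distance they travel, Grover \cite{grover} proved that decoding costs $\Omega(\log^{1/2}(1/P_e))$ per bit. He also proved that transmission and computation together cost $\Omega(\log^{1/3}(1/P_e))$ per bit. Blake and Kschischang \cite{blake} obtained related bounds for Thompson's model and for three-dimensional circuits. The decoder bounds in \cite{grover,blake} concern the block error probability of one receiver without feedback.

The absence of feedback is a serious restriction in FL. In the system of \cite{qu}, the uplink is treated as error-free precisely because the server can afford a powerful decoder. A client could therefore decode crudely, report its result, and leave it to the server to find the mistakes. The one-way bounds do not apply to such a system. On the other hand, different clients make different mistakes, and all corrections must pass through the same noisy broadcast. We ask how much decoding can be moved to the server, and what the remainder costs over the course of training.

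\subsection{Contributions}
We work in a planar information-friction model, with a binary-input channel whose finitely many transition probabilities are all positive. Logarithms are to base two. For $K$ clients and target BER $b$, the answer is governed by
\begin{equation}
\Lambda(K,b)=\min\{\log 2K,\ \log(1/b)\}.
\label{eq:Lambda}
\end{equation}
\begin{itemize}
\item We prove a lower bound on decoding energy that holds with arbitrary feedback, early termination, and advance knowledge of the noise at the server (Theorem~\ref{thm:conv}). To our knowledge, it is the first information-friction bound that allows feedback. Its main step shows that a receiver with little internal communication can avoid errors only if the broadcast carries information about that receiver's own noise. One broadcast cannot carry enough such information for many receivers.
\item We construct a matching protocol with causal feedback and finite-state circuit elements (Theorem~\ref{thm:ach}). For messages longer than a constant times $\log(1/b)$, the minimum reception and decoding energy per bit is $\Theta(\Lambda^{1/3})$. At every fixed rate below capacity, the minimum decoding energy per bit is $\Theta(\Lambda^{1/2})$ for large $\Lambda$ (Corollary~\ref{cor:law}).
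\item We determine the downlink energy needed for the clients' decoded models to attain the $\mathcal{O}(1/\sqrt R)$ rate over $R$ rounds, for smooth non-convex losses with bounded stochastic gradients and receivers that are reset every round. It is $\Theta(\log R\cdot\min\{\log 2K,\log R\}^{1/3})$ per parameter per round (Theorem~\ref{thm:nc}).
\item For strongly convex losses with exact gradients, a fixed condition number, and at least $\log(1/\epsilon)$ parameters, clients with memory can reach mean square error $\epsilon$ with total downlink energy $\Theta(\log(1/\epsilon)\Lambda(K,\epsilon)^{1/3})$ per parameter, and no less (Theorem~\ref{thm:sc}). Hence no linear convergence rate holds uniformly in $K$ at bounded energy per parameter per round (Corollary~\ref{cor:rate}).
\end{itemize}
These are scaling laws, and their constants have not been optimized. They count reception and decoding, but not local training, uplink transmission, or latency. The two learning results require accurate models in the clients' binary registers. They give no lower bound when only the server needs an accurate model.

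\subsection{Organization}
Section~\ref{sec:model} defines the system and its energy. Section~\ref{sec:code} gives the lower bound and the matching protocol. Section~\ref{sec:fl} applies them to training, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{System Model and Energy Consumption Model}
\label{sec:model}
This section describes the network, the receiver circuit, and the delivery problem behind our results. Table~\ref{tab:not} collects the main symbols.

\begin{table}[t]
\caption{Key Notations}
\label{tab:not}
\centering
\begin{tabular}{|l|l|}
\hline
\textbf{Notation} & \textbf{Definition}\\ \hline
$K$, $D$, $R$ & Numbers of clients, model parameters, and training rounds\\ \hline
$M$, $n$, $b$ & Message length, number of broadcast slots, and target BER\\ \hline
$p$, $C$ & Smallest transition probability and capacity of the channel\\ \hline
$S$ & Expected number of slots that a client samples\\ \hline
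$B$ & Expected decoding energy of a client, in bit-meters\\ \hline
$\En$ & Downlink energy of a client, $\En=n+B$\\ \hline
$\Lambda$ & $\min\{\log 2K,\log(1/b)\}$\\ \hline
$h(\cdot)$ & Binary entropy function\\ \hline
\end{tabular}
\end{table}

\subsection{Wireless FL}
A server and $K$ clients seek to minimize
\begin{equation}
f(\w)=\frac1K\sum_{k=1}^K f_k(\w),\qquad \w\in\mathbb{R}^D,
\end{equation}
where $f_k$ is known to client $k$. As in \cite{qu}, the uplink is error-free and the server's computation is unrestricted. On the downlink, the server broadcasts bits $X=(X_1,\ldots,X_n)$. The number of slots in each round is fixed in advance.

\begin{assumption}[Downlink Channel]
\label{as:ch}
The clients observe $X$ through independent copies of a memoryless channel $V(y|x)$ with a finite output alphabet, capacity $C>0$, and $V(y|x)\ge p>0$ for all $x,y$.
\end{assumption}

This covers binary phase shift keying in Gaussian noise, with hard decisions or finite-resolution soft decisions. We write the output of client $k$ in slot $t$ as $Y^k_t=Z^k_t(X_t)$, where the variables $Z^k_t(x)\sim V(\cdot|x)$ are mutually independent. The collection $Z^k$ is the \emph{noise} of client $k$.

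\subsection{Energy Consumption Model}
We use a version of the information-friction model \cite{grover} that permits data-dependent activity. A \emph{receiver} is a finite set of \emph{cells} in $\mathbb{Z}^2$, connected by the unit edges between them. It runs for a fixed number of clock ticks. Each slot is assigned in advance to one cell and one tick, and a cell may be assigned many slots.

In each tick, a cell decides from its state whether to sample the slot assigned to it, if there is one. It updates its state using the sample and the symbols its neighbors sent in the preceding tick. It then sends $0$, $1$, or nothing to each neighbor. These rules may vary with the client, the cell, and the tick. Initial states may depend on the client's local loss and on a random variable $U$, which is independent of the losses and the noise and is known to the server.

The \emph{transcript} $T_e$ of an edge $e$ records what crosses it in each direction in each tick. Since a cell could otherwise convey information for free by staying silent, we require the following.

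\begin{assumption}[No Free Signaling]
\label{as:kraft}
Each edge has a charge $c_e(\tau)$ that is at least the number of bits sent in the transcript $\tau$ and satisfies $\sum_\tau 2^{-c_e(\tau)}\le1$, where the sum is over the transcripts that can occur.
\end{assumption}

The decoding energy of client $k$ is $B_k=\sum_e\E[c_e(T_e)]$. For a fixed schedule, $c_e$ can be taken to be the number of bits sent. Then $B_k$ is the usual bit-meter count, with links routed along the grid. Prefix-free variable-length messages are also covered, as is early termination announced by a stop bit.

Let $S_k\le n$ be the expected number of slots sampled by client $k$. Let $B$ and $S$ be the averages of $B_k$ and $S_k$ over the clients. Charging one unit of radio energy per slot, we define the \emph{downlink energy} as
\begin{equation}
\En=n+B.
\end{equation}
Any other fixed price ratio changes only constants. Idle time and the predetermined control schedule are not charged.

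\begin{assumption}[Outputs]
\label{as:out}
Each output bit is held in its own designated cell. A model is output in binary fixed-point (two's complement) form, with any finite word length. The local processor may read the cells and use the uplink at no charge, but it cannot write to the cells.
\end{assumption}

The last condition prevents the uncharged processor from acting as the decoder. Assumptions~\ref{as:ch}--\ref{as:out} hold throughout, and implied constants may depend on the channel.

Our lower bounds allow each cell unlimited memory and computing power. Our constructions use cells with a constant number of states, and their expected number of cell operations obeys the same bounds as $B$. The results are therefore the same whether or not these operations are charged.

\subsection{Model Delivery With Feedback}
In the \emph{delivery problem}, the server holds a uniform message $W\in\{0,1\}^M$. The message is independent of $U$ and the noise, and the initial states depend only on $U$. Each receiver outputs an estimate of $W$. The BER, averaged over bits and clients, must be at most $b$.

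In the lower bounds, $X$ may be any randomized function of $(W,U,Z^1,\ldots,Z^K)$. This includes every use of the uplink. In the constructions, each client only reports the packets it has already decoded.

\section{Energy-Optimal Decoding Design}
\label{sec:code}
We first bound the decoding energy from below. We then relate the reliability of a short packet to its decoding energy, and use feedback to repair the packets that fail.

\subsection{Effect of the Number of Clients on Decoding Energy}
Fix the value of $U$, a client $k$, and integers $a,s\ge1$. Partition the plane into $a\times a$ squares. Let $\tau_i$ consist of the transcripts on the edges that leave square $i$.

Given $\tau_i$ and a vector $y_i$ of channel outputs for the slots assigned to square $i$, we can run that square in isolation by feeding it the incoming symbols of $\tau_i$. Call $y_i$ \emph{compatible} with $\tau_i$ if the square then emits exactly the outgoing symbols of $\tau_i$. Call $\tau_i$ \emph{ambiguous} if there are two compatible vectors whose runs each sample at most $s$ slots and give different output bits.

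Let $A$ be the number of squares whose transcript is ambiguous. Let $F$ be the number of squares with at least one wrong output bit. The next lemma is the main step of the converse.

\begin{lemma}
\label{lem:key}
For every delivery scheme,
\begin{equation}
\E[A]\le 2p^{-s}\left(\E[F]+I(Z^k;W,X)\right).
\label{eq:key}
\end{equation}
Moreover, $\sum_{k=1}^K I(Z^k;W,X)\le n$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

If a square samples few slots and its transcript is not ambiguous, then its output can be read off its boundary. This forces many bits across the boundary. We count them with a randomly shifted partition, a simplified form of the stencil in \cite{grover}.

\begin{theorem}
\label{thm:conv}
Every delivery scheme satisfies, for all integers $a,s\ge1$,
\begin{equation}
\frac M3\le \frac Ba+\frac{a^2S}{s}+3a^2p^{-s}\left(Mb+\frac nK\right).
\label{eq:master}
\end{equation}
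Consequently, there is $c>0$, depending only on $p$, with the following property. Put $\lambda=-\log\left(b+\frac{n}{KM}\right)$. If $S\le\rho M$ and $1\le\rho\le c\lambda$, then
\begin{equation}
B\ge cM\sqrt{\lambda/\rho}.
\label{eq:conv}
\end{equation}
\end{theorem}

\begin{proof}
Since \eqref{eq:master} is linear in $B$, $S$, and the BER, we may condition on $U$ and average at the end. Fix a client $k$, and let $b_k$ be its BER.

A uniformly shifted partition cuts each edge with probability $1/a$. Assumption~\ref{as:kraft} gives $H(T_e)\le\E[c_e(T_e)]$, and each cut edge touches two squares. Hence some shift satisfies
\begin{equation}
\sum_i H(\tau_i)\le 2B_k/a.
\label{eq:cut}
\end{equation}

Let $W_i$ be the $m_i\le a^2$ message bits whose output cells lie in square $i$. Let $\pi_i$ be the probability that this square samples more than $s$ slots, has an ambiguous transcript, or outputs a wrong bit. Outside this event, $W_i$ equals a fixed function of $\tau_i$, namely the common output of all compatible runs with at most $s$ samples.

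Apply Fano's inequality to each bit of $W_i$, and use $h(x)\le\log(5/4)+2x\le 1/3+2x$. This gives
\[
m_i-H(\tau_i)\le H(W_i|\tau_i)\le m_i(1/3+2\pi_i).
\]
Summing over $i$ and using \eqref{eq:cut}, we obtain $M/3\le B_k/a+a^2\sum_i\pi_i$. By Markov's inequality, Lemma~\ref{lem:key}, and $\E[F]\le Mb_k$,
\[
\sum_i\pi_i\le \frac{S_k}{s}+\E[A]+\E[F]\le\frac{S_k}{s}+3p^{-s}\left(Mb_k+I(Z^k;W,X)\right).
\]
Averaging over $k$ and applying the second part of Lemma~\ref{lem:key} proves \eqref{eq:master}.

For \eqref{eq:conv}, take $s=\lfloor\lambda/(2\log(1/p))\rfloor$ and $a=\lfloor\sqrt{s/(9\rho)}\rfloor$. If $c$ is small enough, then $1\le\rho\le c\lambda$ implies $a\ge1$ and $3a^2p^{-s}2^{-\lambda}\le\lambda2^{-\lambda/2}\le1/9$. The last two terms of \eqref{eq:master} are then at most $M/9$ each. Thus $B\ge aM/9$, which gives \eqref{eq:conv}.
\end{proof}

\begin{remark}
Feedback enters \eqref{eq:master} only through $n/K$, the number of broadcast slots per client. The theorem also covers a radio that sleeps and pays only for the slots it samples. For fixed $\gamma>0$, large $\Lambda$, and $n\le K^{1-\gamma}M$, it gives $S+B=\Omega(M\Lambda^{1/3})$. Such a radio can avoid this cost only if the server uses nearly the bandwidth of $K$ separate transmissions.
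\end{remark}

\subsection{Packet Error Probability vs. Decoding Energy}
The protocol needs short codes whose decoders lose no logarithmic factor. We obtain them from iterated products \cite{elias} and concatenation \cite{forney}. An \emph{operation} is one update of a finite-state cell or one bit sent over one edge.

\begin{lemma}
\label{lem:packet}
For every $m_0\ge1$, each of the following codes exists with $m$ message bits, for some $m$ with $m_0\le m=\mathcal{O}(m_0)$.
\begin{enumerate}
\item[(a)] For $1\le\rho\le\sqrt{m_0}$, a code with $\mathcal{O}(\rho m)$ slots and maximal error probability at most $2^{-\rho m}$.
\item[(b)] For fixed $R_c\in(0,C)$, a code with at most $m/R_c$ slots and maximal error probability $2^{-\Omega(m)}$.
\end{enumerate}
The decoder has a fixed schedule, fits in a square of side $\mathcal{O}(\sqrt m)$, and uses $\mathcal{O}(m^{3/2})$ operations. In (b), the constants depend on $R_c$.
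\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

A repair must also name the client that it is meant for. Decoding a $\log K$-bit address with Lemma~\ref{lem:packet} would be too expensive when $\rho$ is large. However, a client only needs to test whether it is addressed, and this has linear cost.

\begin{lemma}
\label{lem:header}
Let $u\ge\log 2K$. There is a header of $\mathcal{O}(u)$ slots that addresses either one chosen client or all clients. Each client can decide whether it is addressed with error probability at most $2^{-u-1}$, using a fixed schedule of $\mathcal{O}(u)$ operations in a square of side $\mathcal{O}(\log 2u)$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Repair Control}
When $2K\le1/b$, we make each packet only reliable enough for all $K$ clients to decode it most of the time. The server repairs the remaining errors one client at a time. Undoing errors by backspacing is familiar from interactive coding \cite{schulman}, and queueing analyses of feedback codes appear in \cite{sahai}. Here the repairs may themselves be misread by any of the clients, and the whole procedure must stay local on the circuit.

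Split $W$ into blocks of $m-2$ bits, and append infinitely many zero blocks. Each client keeps a stack of blocks, and the server keeps a reference stack. A packet consists of a header and an $m$-bit command, which is \textsc{push} with a block, \textsc{pop}, or \textsc{idle}. Popping an empty stack has no effect. Fix $\gamma\in(0,1/2]$ and put
\begin{equation}
g(t)=\lceil(1-\gamma)t\rceil,\qquad z=2K\cdot4^{1/\gamma}.
\label{eq:gz}
\end{equation}
Algorithm~\ref{alg:main} keeps the reference stack at height at most $g(t)$, which leaves a fraction $\gamma$ of the steps for repairs.

\begin{algorithm}[t]
\caption{Model Delivery With Server-Directed Repair}
\label{alg:main}
\textbf{Input:} The blocks of $W$ and the number of steps $t_*$. All stacks start empty.\\
\For{$t=1,\ldots,t_*$}{
\uIf{the stack of some client differs from the reference stack}{
The server addresses one such client. If its stack is a prefix of the reference stack, the command is \textsc{push} with its next missing block. Otherwise the command is \textsc{pop}.}
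\uElseIf{the reference stack has fewer than $g(t)$ blocks}{
The server pushes the next block onto the reference stack, and sends all clients the command to \textsc{push} it.}
\Else{The server sends \textsc{idle} to all clients.}
Each client that finds itself addressed executes the command it decoded.\\
Each client reports what it executed, so that the server knows every stack.
}
\textbf{Output:} The first $M$ bits of each client's stack memory.
\end{algorithm}

The distance between two stacks is the least number of pushes and pops that turns one into the other. After step $t$, let $\ell_t$ be the height of the reference stack, and let $d_t^k$ be its distance from the stack of client $k$. Define
\begin{equation}
\Phi_t=g(t)-\ell_t+\sum_{k=1}^K d_t^k.
\end{equation}
Every client's stack then has height within $\Phi_t$ of $g(t)$, and its first $g(t)-\Phi_t$ blocks are correct.

\begin{lemma}
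\label{lem:queue}
Suppose that in each step, conditionally on the past, the clients misread the packet independently, each with probability at most $z^{-3}$. Then $\Pr(\Phi_t\ge x)\le4z^{1-x}$ for all $t$ and $x$.
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

This bound serves two purposes. It makes old blocks far more reliable than any single packet. It also keeps the top of each stack near the predetermined position $g(t)$, so that packets can be decoded close to where they will be stored.

\begin{theorem}
\label{thm:ach}
Let $K\ge1$, $b\le1/4$, and $\Lambda=\Lambda(K,b)$. Delivery schemes with the following costs exist.
\begin{enumerate}
\item[(a)] If $1\le\rho\le\Lambda^{1/3}$ and $M\ge\log(1/b)$, then $n=\mathcal{O}(\rho M)$ and $B=\mathcal{O}(M\sqrt{\Lambda/\rho})$.
\item[(b)] If $R_c\in(0,C)$ and $M\ge c_0\log(1/b)$, then $n\le M/R_c$ and $B=\mathcal{O}(M\sqrt\Lambda)$. Here $c_0$ and the implied constant depend only on $R_c$ and the channel.
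\end{enumerate}
For every fixed message, these bounds hold and each bit at each client is wrong with probability at most $b$. Each client sends $\mathcal{O}(M)$ bits of causal feedback.
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\begin{corollary}
\label{cor:law}
Let $K\ge1$, $b\le1/4$, and $\Lambda=\Lambda(K,b)$.
\begin{enumerate}
\item[(a)] Every delivery scheme has $\En=\Omega(M\Lambda^{1/3})$. If $M\ge\log(1/b)$, the minimum of $\En$ is $\Theta(M\Lambda^{1/3})$.
\item[(b)] Fix $R_c\in(0,C)$. If $M\ge c_0\log(1/b)$ and $\Lambda$ is sufficiently large, the minimum of $B$ subject to $n\le M/R_c$ is $\Theta(M\Lambda^{1/2})$.
\item[(c)] Fix $c_1\ge1$. If $\Lambda$ is sufficiently large, every scheme with $\En\le c_1M\Lambda^{1/3}$ has $B=\Omega(\En)$, with a constant depending on $c_1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:ach}(a) with $\rho=\Lambda^{1/3}$ and Theorem~\ref{thm:ach}(b).

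Suppose $n\le\rho M$ with $1\le\rho\le c_1\Lambda^{1/3}$. Then $b+n/(KM)\le(1+2\rho)2^{-\Lambda}$. For large $\Lambda$, Theorem~\ref{thm:conv} therefore applies with $\lambda\ge\Lambda/2$ and gives $B=\Omega(M\sqrt{\Lambda/\rho})$. Taking $\rho=1/R_c$ proves (b), and taking $\rho=c_1\Lambda^{1/3}$ proves (c).

For (a) with large $\Lambda$, either $n>M\Lambda^{1/3}$ or the same bound applies with $\rho=\Lambda^{1/3}$. For bounded $\Lambda$, choose a client with $b_k\le b$. Fano's inequality gives $(1-h(1/4))M\le I(W;X,Z^k,U)\le n$.
\end{proof}

\begin{remark}
Part (c) gives a counterpart in this model to the measurement in \cite{qu}. When $\Lambda$ is large, no nearly optimal design makes the decoder negligible next to the radio. For the BER rule $b_r\propto(r+1)^{-2}$ of \cite{qu} and long messages, Theorem~\ref{thm:ach}(b) gives a decoding energy of $\mathcal{O}(\sqrt{\log 2K})$ per bit that does not grow with $r$. If instead $K\ge b^{-\gamma}$ for a fixed $\gamma>0$, the codes of Lemma~\ref{lem:packet} are already optimal in order without feedback.
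\end{remark}

\section{Energy Consumption of Training}
\label{sec:fl}
We now apply the delivery results to two learning problems. A training scheme must meet its accuracy target on every problem in a given class. Its energy is the worst case, over that class, of $\En$ summed over all rounds. The lower bounds place no restriction on the learning algorithm, the number of local steps, or the uplink messages.

\subsection{Hard Learning Problems}
Let $K\ge2$, $\epsilon\le2^{-12}$, and $N_0=\lfloor\frac14\log(1/\epsilon)\rfloor$. Draw $\theta_1,\ldots,\theta_D$ independently and uniformly from the midpoints of the $2^{N_0}$ dyadic intervals of length $2^{-N_0}$ in $[0,1)$. With $K_1=\lfloor K/2\rfloor$, set
\begin{equation}
f_k(\w)=\begin{cases}\sum_d\psi\left(w_d-\frac{K}{K_1}\theta_d\right),&k\le K_1,\\[2pt] \sum_d\psi(w_d),&k>K_1.\end{cases}
\label{eq:hard}
\end{equation}
Here $\psi$ is either $x^2/2$ or the Huber function whose derivative is $x$ clipped to $[-4,4]$.

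Since $K/K_1\le3$, in both cases $\partial_df(\w)=w_d-\theta_d$ for $w_d\in[-1,4]$, and $\partial_df$ is nondecreasing in $w_d$. Hence $\boldsymbol\theta$ minimizes $f$, we have $f(\mathbf 0)-f(\boldsymbol\theta)\le D/2$, and
\begin{equation}
|\partial_df(\w)|\ge\min\{|w_d-\theta_d|,1\}.
\label{eq:grad}
\end{equation}

\begin{lemma}
\label{lem:red}
Suppose the receivers start from states that depend only on their own losses and on $U$, and output models $\hat\w^k$ with
\[
\frac1{KD}\sum_{k,d}\E\left[\min\{(\hat w_d^k-\theta_d)^2,1\}\right]\le\epsilon,
\]
where the expectation includes $\boldsymbol\theta$. Then the downlink energy, averaged over $\boldsymbol\theta$, is $\Omega\left(D\log(1/\epsilon)\,\Lambda(K,\epsilon)^{1/3}\right)$.
\end{lemma}

\begin{proof}
Let $W$ consist of the first $N_0$ fractional digits of every $\theta_d$, so that $M=DN_0$. The $K'=\lceil K/2\rceil$ clients with $k>K_1$ have losses that do not depend on $W$. Regard the corresponding digits of their registers as estimates of $W$. If a register is too short, add isolated cells holding zeros, at no cost.

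A wrong digit in coordinate $d$ implies $|\hat w_d^k-\theta_d|\ge2^{-N_0-1}$. The BER of these $K'$ clients is therefore at most $2\epsilon\cdot4^{N_0+1}\le8\sqrt\epsilon\le\epsilon^{1/4}$. Their average decoding energy is at most $2B$. Treating the other clients as part of the server gives a delivery scheme. Corollary~\ref{cor:law}(a) applies, and $\Lambda(K',\epsilon^{1/4})\ge\Lambda(K,\epsilon)/4$.
\end{proof}

\subsection{Receivers That Are Reset Every Round}
In \cite{qu}, a client decodes the whole model afresh in each round. Call a scheme \emph{memoryless} if, in every round $r$, the cells start from a state that depends only on the local loss and on $U$, and end with a model $\hat\w_r^k$. Feedback within a round is allowed.

\begin{assumption}[Smooth Losses With Bounded Stochastic Gradients]
\label{as:nc}
Each $f_k$ is $L$-smooth, and $f(\mathbf 0)-\inf f\le\Delta D$. Client $k$ can draw unbiased estimates of $\nabla f_k$ whose entries are at most $G$ in absolute value. The constants $L\ge1$, $\Delta\ge1$, and $G\ge4$ are fixed.
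\end{assumption}

With error-free links, the standard analysis of stochastic gradient descent bounds the average squared gradient norm per parameter by $(2L\Delta+G^2)/\sqrt R$. We require essentially this guarantee for the models that the clients decode. This differs from \cite{qu}, which evaluates the gradient at the average of the client models.

\begin{theorem}
\label{thm:nc}
Fix $\Gamma>2L\Delta+G^2$. Let $K\ge2$ and $D\ge1$, and let $R$ be sufficiently large. The minimum energy of a memoryless scheme that guarantees
\begin{equation}
\frac1{RKD}\sum_{r=0}^{R-1}\sum_{k=1}^K\E\|\nabla f(\hat\w_r^k)\|^2\le\frac{\Gamma}{\sqrt R}
\label{eq:target}
\end{equation}
under Assumption~\ref{as:nc} is
\[
\Theta\left(RD\log R\cdot\min\{\log2K,\log R\}^{1/3}\right).
\]
The constants and the threshold on $R$ depend only on $L$, $\Delta$, $G$, $\Gamma$, and the channel.
\end{theorem}
\begin{proof}
See Appendix E.
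\end{proof}

\subsection{Clients With Memory}
We next allow clients to keep their state between rounds, and ask only for an accurate final model.

\begin{assumption}[Strongly Convex Losses]
\label{as:sc}
Each $f_k$ is $1$-strongly convex and $\kappa$-smooth for a fixed $\kappa\ge1$. Clients can compute exact gradients. The minimizer $\w^*$ of $f$ lies in $[0,1]^D$.
\end{assumption}

\begin{theorem}
\label{thm:sc}
Let $K\ge2$, let $\epsilon$ be sufficiently small in terms of $\kappa$, and let $D\ge\log(1/\epsilon)$. The minimum energy of a scheme whose final models satisfy $\frac1{KD}\sum_k\E\|\hat\w^k-\w^*\|^2\le\epsilon$ under Assumption~\ref{as:sc} is
\[
\Theta\left(D\log(1/\epsilon)\cdot\min\{\log2K,\log(1/\epsilon)\}^{1/3}\right),
\]
with constants depending only on $\kappa$ and the channel. It is attained with $\mathcal{O}(\kappa\log(1/\epsilon))$ rounds of gradient evaluation. The lower bound holds for every $D\ge1$.
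\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

\begin{remark}
The entire training thus costs the same order of downlink energy as one optimal download of the final model. In the scheme, the local processor unpacks each decoded increment, adds it to its working model, and clips the result. We count this step as local training, since it involves no error correction. The final model is decoded on the circuit and is fully charged.
\end{remark}

\begin{corollary}
\label{cor:rate}
Fix $P>0$. Let $K\ge2$ and $D\ge R$, with $R$ sufficiently large. Under Assumption~\ref{as:sc}, the best mean square error per parameter that the clients' final models can be guaranteed with $R$ rounds and energy at most $PRD$ is
\[
\exp\left(-\Theta\left(\max\left\{\frac{R}{(\log2K)^{1/3}},\ R^{3/4}\right\}\right)\right).
\]
The constants and the threshold on $R$ depend only on $P$, $\kappa$, and the channel.
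\end{corollary}

\begin{proof}
Write $N=\log(1/\epsilon)$, and let $N_*$ be the maximum in the display. The lower bound in Theorem~\ref{thm:sc} gives $N\min\{\log2K,N\}^{1/3}=\mathcal{O}(R)$, and hence $N=\mathcal{O}(N_*)$. Conversely, take $N=cN_*$ with a small constant $c$. Then $N\le cR\le D$ and $N\min\{\log2K,N\}^{1/3}\le cR$. The scheme of Theorem~\ref{thm:sc} therefore meets both budgets.
\end{proof}

\section{Conclusion}
\label{sec:concl}
In the planar information-friction model, a server with a reliable uplink can reduce the reliability that each client's decoder must supply from $b$ to an inverse power of $K$. No scheme does better in order of energy, even with advance knowledge of the noise. This fixes the order of the energy needed to deliver a model, and of the downlink energy needed for the two training problems considered. The protocol uses feedback after every packet, and we have not studied the trade-off between energy and latency. The lower bound uses positive transition probabilities on a finite alphabet, so erasure channels and unquantized outputs are outside its scope.

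\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:key}}
All statements are conditional on the value of $U$. The receiver is then a deterministic function of its channel outputs, since feedback affects it only through $X$.

\emph{Product structure.} Let $\tau$ be a value of the transcripts on all edges between different squares, with restrictions $\tau_i$. The receiver produces $\tau$ if and only if each $y_i$ is compatible with $\tau_i$. To see this, use induction on the ticks: as long as all boundary symbols have agreed with $\tau$, every square is in the same state as in its isolated run. This is the rectangle property of communication complexity \cite{kn}. Note also that different squares are assigned disjoint sets of slots.

\emph{A law without feedback.} Let $\mathsf P$ be the true law of $(W,X,Z^k)$. Let $\mathsf Q$ be the product of the marginal of $(W,X)$ and the marginal of $Z^k$. Under both laws, $Y^k$, $\tau$, $A$, and $F$ are the same functions of $(W,X,Z^k)$.

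Under $\mathsf Q$ and given $(W,X)$, the outputs $Y_t^k$ are independent with laws $V(\cdot|X_t)$. Conditioning further on $\tau$ restricts each $y_i$ to its own compatible set. The vectors $y_i$ therefore remain independent given $(W,X,\tau)$.

Suppose $\tau_i$ is ambiguous. At least one of its two witnessing runs has an output different from the true message bits $W_i$ of that square. Any vector that agrees with this witness on the slots it samples produces the same run, so it is compatible and gives the same wrong output. The witness samples at most $s$ slots, so these vectors have probability at least $p^s$ given $(W,X)$. Conditioning on compatibility can only increase their probability.

Thus, under $\mathsf Q$ and given $(W,X,\tau)$, the ambiguous squares fail independently, each with probability at least $p^s$. It follows that
\[
\E_{\mathsf Q}\left[2^{-F}\mid W,X,\tau\right]\le(1-p^s/2)^A\le2^{-p^sA/2}.
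\]
Since $A$ is a function of $\tau$, the variable $\xi=p^sA/2-F$ satisfies $\E_{\mathsf Q}[2^\xi]\le1$.

\emph{Change of measure.} By Jensen's inequality, in the form of the Donsker--Varadhan bound,
\[
\E_{\mathsf P}[\xi]\le D_{\mathrm{KL}}(\mathsf P\|\mathsf Q)+\log\E_{\mathsf Q}[2^\xi]\le I(Z^k;W,X).
\]
This is \eqref{eq:key}. Finally, $W,Z^1,\ldots,Z^K$ are independent, so
\[
\sum_kI(Z^k;W,X)\le I(Z^1,\ldots,Z^K;W,X)=I(Z^1,\ldots,Z^K;X\mid W)\le n.
\]

\subsection{Proofs of Lemmas~\ref{lem:packet} and~\ref{lem:header}}
\emph{Counting.} Suppose $J$ bits arrive one after another at a single cell. We can compare their sum with a threshold using a fixed schedule of $\mathcal{O}(J)$ operations, in a square of side $\mathcal{O}(\log2J)$. Pad $J$ to a power of two, and keep sums of $2^i$ bits in row $i$. After every $2^{i+1}$ arrivals, add the two sums in row $i$ and pass the result to row $i+1$, using $\mathcal{O}((i+1)^2)$ operations. The total is $\mathcal{O}(J\sum_i(i+1)^22^{-i})=\mathcal{O}(J)$.

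Since $C>0$, some set of channel outputs has different probabilities under the two inputs. By counting visits to this set and applying Hoeffding's inequality, a bit repeated $J$ times is decoded with error probability $2^{-\Omega(J)}$.

\emph{Component codes.} We use the following standard consequence of concatenation \cite{forney}. There is an absolute integer $\nu$ such that, for each $\gamma\in(0,1]$, there is $\alpha>0$ with this property. For all large $j$, some binary code has $j$ message bits and length $j'\le(1+\gamma)j$, and its decoder corrects any $\alpha j'$ errors in $\mathcal{O}(j^\nu)$ steps of an oblivious Turing machine.

For example, one may concatenate a high-rate Reed--Solomon code with a high-rate Gilbert--Varshamov code of logarithmic length, decoding the latter by exhaustive search. Making the head movements independent of the input costs a polynomial overhead.

\emph{Outer code.} Define the $i$-fold product recursively. Encode a $j\times\cdots\times j$ array along its last axis, and then encode each of the $j'$ resulting slices with the $(i-1)$-fold product. Decode in the reverse order.

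This corrects any $(\alpha j')^i$ errors. Indeed, at most $\alpha j'$ slices can contain more than $(\alpha j')^{i-1}$ errors. The other slices are decoded correctly by induction, so each line along the last axis is left with at most $\alpha j'$ errors.

Take $i=2\nu$. The code has $m=j^{2\nu}$ message bits and length $m'\le(1+\gamma)^{2\nu}m$, and it corrects a fraction $\beta=\alpha^{2\nu}$ of errors. Consecutive admissible values of $m$ have a bounded ratio, so we can arrange $m_0\le m=\mathcal{O}(m_0)$.

Store the array and one Turing machine tape in a square of side $\mathcal{O}(\sqrt m)$, with the tape laid along a path. There are $\mathcal{O}(m/j)$ component decodings. Each moves $\mathcal{O}(j)$ bits to and from the tape, over distance $\mathcal{O}(\sqrt m)$, and runs for $\mathcal{O}(j^\nu)=\mathcal{O}(\sqrt m)$ steps. The schedule is fixed and has $\mathcal{O}(m^{3/2})$ operations.

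\emph{Inner code.} Cut the outer codeword into groups of $v$ bits, and send each group with an inner code of maximal error probability $q$. The outer decoder can fail only if more than $\beta m'/v$ groups are wrong. This has probability at most
\begin{equation}
2^{\lceil m'/v\rceil}q^{\beta m'/v}.
\label{eq:inner}
\end{equation}
All slots enter at one cell. Each inner decision is moved to its place in the array, at a total cost of $\mathcal{O}(m^{3/2})$.

For (a), take $\gamma=1$, $v=1$, and $\mathcal{O}(\rho)$ repetitions, so that $q\le2^{-2\rho/\beta}$. Then \eqref{eq:inner} is at most $2^{-\rho m}$. Counting costs $\mathcal{O}(\rho m)=\mathcal{O}(m^{3/2})$.

For (b), choose $\gamma$ with $(1+\gamma)^{2\nu}R_c<C$. By the channel coding theorem, there is a fixed inner code of rate greater than $(1+\gamma)^{2\nu}R_c$ with $q\le2^{-3/\beta}$. One finite-state cell decodes it. For $m$ above a constant, the number of slots is at most $m/R_c$, and \eqref{eq:inner} is at most $2^{-m/v}$. This proves Lemma~\ref{lem:packet}.

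\emph{Header.} Let $J=\lceil128(u+2)\rceil$. By the Gilbert--Varshamov bound, there are $K+1$ binary words of length $J$ at pairwise distance at least $J/4$. Assign one word to each client and one to the address ``all''. Repeat each header bit a constant number of times, so that it is decoded with error probability at most $1/16$.

A client counts the disagreements with its own word and with the word for ``all''; both words are built into its schedule. It considers itself addressed if either count is below $J/8$. The expected count is at most $J/16$ for the transmitted word, and at least $15J/64>3J/16$ for any other word. By Hoeffding's inequality, the error probability is at most $2e^{-J/128}\le2^{-u-1}$. The counting circuit above gives the stated cost, which proves Lemma~\ref{lem:header}.

\subsection{Proof of Lemma~\ref{lem:queue}}
Let $e_t$ be the number of clients that misread packet $t$, and set $e_0=0$. Before the command of step $t$ is executed, the potential is $\Phi_{t-1}+g(t)-g(t-1)$. If this is positive, a correctly executed command lowers it by one. Otherwise the command is \textsc{idle}.

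Any command moves a stack by distance at most one. A client that misreads the packet therefore ends within distance two of its intended stack. Hence
\[
\Phi_t\le\max\{\Phi_{t-1}+g(t)-g(t-1)-1,\,0\}+2e_t.
\]
Unroll this recursion back to the last step at which the maximum is zero, or to $\Phi_0=0$. Using $g(t)-g(j)\le(1-\gamma)(t-j)+1$, we obtain
\[
\Phi_t\le\max_{0\le j\le t}\Big\{1-\gamma(t-j)+2\sum_{i=j}^te_i\Big\}.
\]
Conditionally on the past, $\E[z^{2e_i}]\le(1+z^{-1})^K\le2$, because $z\ge2K$. Also $z^\gamma\ge4$. Bounding the maximum by a sum gives
\[
\E[z^{\Phi_t}]\le\sum_{j=0}^tz\cdot4^{-(t-j)}\,2^{t-j+1}\le4z.
\]
Markov's inequality completes the proof.

\subsection{Proof of Theorem~\ref{thm:ach}}
Suppose first that $2K>1/b$, so that $\Lambda=\log(1/b)$. Use Lemma~\ref{lem:packet} with error probability at most $b$, taking $m=\Theta(\Lambda/\rho)$ in (a) and $m=\Theta(\Lambda)$ in (b). In (b), use a rate strictly between $R_c$ and $C$. Send $\lceil M/m\rceil$ packets and decode each in its own square. This gives the stated bounds without feedback.

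From now on, let $\Lambda=\log2K$. We use Algorithm~\ref{alg:main}.

\emph{Reliability.} Put $u=3\log z$. For fixed $\gamma$, we have $\Lambda\le u=\mathcal{O}(\Lambda)$. Use the header of Lemma~\ref{lem:header}, together with a code from Lemma~\ref{lem:packet} that has $m\ge4$ and error probability at most $2^{-u-1}$. Each client then misreads a packet with probability at most $z^{-3}$. These events are conditionally independent by Assumption~\ref{as:ch}, so Lemma~\ref{lem:queue} applies. Set
\[
x=\left\lceil\frac{\log(1/b)+2}{\Lambda}\right\rceil,\qquad
t_*=\left\lceil\frac{\lceil M/(m-2)\rceil+x}{1-\gamma}\right\rceil.
\]
All clients hold all of $W$ unless $\Phi_{t_*}\ge x+1$. This has probability at most $4z^{-x}\le4\cdot2^{-\Lambda x}\le b$.

\emph{Number of slots.} For (a), take $\gamma=1/2$ and $m=\Theta(\Lambda/\rho)$ with $m\ge(u+1)/\rho$. Then $m\ge\Lambda/\rho\ge\rho^2$, so Lemma~\ref{lem:packet}(a) applies. Since $M\ge\log(1/b)\ge\Lambda$, we have $t_*=\mathcal{O}(M/m)$. Each step uses $\mathcal{O}(\rho m)$ slots, so $n=\mathcal{O}(\rho M)$.

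For (b), choose $R'\in(R_c,C)$, and then choose $\gamma$ so that $(1/R'+\gamma)/(1-\gamma)^2<1/R_c$. Use Lemma~\ref{lem:packet}(b) at rate $R'$. Take $m=\Theta(\Lambda)$ large enough that the error requirement holds, $2\le\gamma m$, and the header uses at most $\gamma m$ slots. Then
\[
n\le t_*m(1/R'+\gamma)\le\frac{1/R'+\gamma}{(1-\gamma)^2}M+\mathcal{O}(\log(1/b)).
\]
This is at most $M/R_c$ when $c_0$ is large, and again $t_*=\mathcal{O}(M/m)$.

In both cases $\Lambda=\mathcal{O}(m^{3/2})$, so decoding a packet and its header takes $\mathcal{O}(m^{3/2})$ operations. Each client feeds back $mt_*=\mathcal{O}(M)$ bits.

\emph{Layout.} Place tiles $0,1,\ldots,t_*$ in a row, each of side $\mathcal{O}(\sqrt m)$. Tile $i\ge1$ contains a packet decoder, memory for the $i$-th stack entry, and a bit recording whether that entry is occupied. Tile $0$ is permanently marked as occupied. The first $M$ memory cells are the output cells.

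The slots of step $t$ are assigned to tile $g(t)$, where the packet is decoded. The command then travels from tile to tile, upward if tile $g(t)$ is occupied and downward otherwise. It stops at the adjacent pair that consists of an occupied tile and an empty tile, and it is executed there.

Each hop involves two adjacent tiles. It consists of a wake-up signal to their cells, the transfer of the command, and its conditional execution. We implement it as a fixed routine of $\mathcal{O}(m^{3/2})$ operations at its own reserved ticks, which is either run in full or not run at all. The $j$-th hop in either direction is run only if $j\le\Phi_{t-1}+2$. By Lemma~\ref{lem:queue}, this has probability $\mathcal{O}(2^{-j})$. The expected number of operations in a step is therefore $\mathcal{O}(m^{3/2})$.

\emph{Charges.} It remains to verify Assumption~\ref{as:kraft}, which also prices the hops that are not run. The transcript of an edge splits into segments at disjoint, predetermined ticks. Charge a segment that is always present by its number of bits.

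Now consider a segment that belongs to a $j$-th hop and carries $v$ bits when that hop is run. Charge it $v+j$ if the hop is run, and $-\log(1-2^{-j})\le2^{1-j}$ otherwise. Its Kraft sum is at most $2^v2^{-v-j}+1-2^{-j}=1$. Adding the charges of the segments thus gives a valid $c_e$.

A hop uses $\mathcal{O}(m)$ edges, so the expected charge of a $j$-th hop is $\mathcal{O}(m^{3/2}j2^{-j})$. Summing over $j$ and over the steps gives $B=\mathcal{O}(t_*m^{3/2})=\mathcal{O}(M\sqrt m)$, as required in both (a) and (b).

\subsection{Proof of Theorem~\ref{thm:nc}}
\emph{Lower bound.} Use \eqref{eq:hard} with the Huber function, exact gradients, and $\epsilon=2\Gamma/\sqrt R$. These problems satisfy Assumption~\ref{as:nc}. Average \eqref{eq:target} over $\boldsymbol\theta$. By Markov's inequality and \eqref{eq:grad}, at least half of the rounds satisfy the accuracy hypothesis of Lemma~\ref{lem:red}. In each such round, the cells have been reset and the noise is fresh. The earlier rounds only supply the server with additional randomness. Applying the lemma to each of these rounds and summing proves the bound.

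\emph{Upper bound.} Let $\w_0=\mathbf 0$ and $\eta=1/(L\sqrt R)$. In round $r$, the server delivers $\w_r$, and each client returns a stochastic gradient at its decoded model $\hat\w_r^k$. The server subtracts $\eta$ times their average from $\w_r$ to obtain $\w_{r+1}$.

The entries of $\w_r$ are always at most $G\sqrt R$ in absolute value. A word of $\mathcal{O}(\log R)$ bits, with range $\mathcal{O}(\sqrt R)$, therefore represents each entry to within $1/R$. Deliver these words by Theorem~\ref{thm:ach}(a) with $b=R^{-3}$ and $\rho=\Lambda^{1/3}$, padding the message to $3\log R$ bits if necessary. The total energy has the stated order. Moreover,
\begin{equation}
\E\|\hat\w_r^k-\w_r\|^2=D\cdot\mathcal{O}\left(R^{-2}+R\cdot R^{-3}\log R\right)=\mathcal{O}(D/R).
\label{eq:mse}
\end{equation}

Let $\bv_r=\frac1K\sum_k\nabla f_k(\hat\w_r^k)$. Smoothness and \eqref{eq:mse} give $\E\|\bv_r-\nabla f(\w_r)\|^2=\mathcal{O}(D/R)$. Using smoothness again, together with $-2\langle\mathbf a,\bv\rangle\le-\|\mathbf a\|^2+\|\bv-\mathbf a\|^2$, we have
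\[
\E f(\w_{r+1})\le\E f(\w_r)-\frac\eta2\E\|\nabla f(\w_r)\|^2+\frac\eta2\E\|\bv_r-\nabla f(\w_r)\|^2+\frac{L\eta^2G^2D}{2}.
\]
Summing over $r$ yields
\[
\frac1{RD}\sum_r\E\|\nabla f(\w_r)\|^2\le\frac{2L\Delta+G^2}{\sqrt R}+\mathcal{O}(1/R).
\]
By Minkowski's inequality and \eqref{eq:mse}, replacing $\w_r$ by $\hat\w_r^k$ increases the square root of the left side by at most $\mathcal{O}(R^{-1/2})$. The left side of \eqref{eq:target} is thus at most $(2L\Delta+G^2)/\sqrt R+\mathcal{O}(R^{-3/4})$. This proves \eqref{eq:target} for large $R$.

\subsection{Proof of Theorem~\ref{thm:sc}}
The lower bound is Lemma~\ref{lem:red} with $\psi(x)=x^2/2$. For the upper bound, we send quantized model increments. Differential quantization is a known way to retain linear convergence over noiseless rate-limited links \cite{lin}. Our quantizer is a deterministic variant of the bucketed quantizer in \cite{qsgd}, and the buckets confine the effect of a decoding error.

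\emph{Quantizer.} Let $N=\lceil\log(1/\epsilon)\rceil\le D$ and $\omega=1/(4\kappa)$. Split the coordinates into groups whose sizes lie in $[N,2N)$. For a group vector $\bv\in[-1,1]^J$, let $\sigma$ be the smallest power of two that is at least $\max\{\|\bv\|/\sqrt J,2^{-N}\}$. Round each entry to the nearest integer multiple of $\omega\sigma$.

There are $N+1$ possible values of $\sigma$, and the absolute values of the integers sum to at most $J/\omega+J/2$. Writing them in unary with sign bits, the group fits in a fixed-length field of $\mathcal{O}(\kappa J)$ bits. An invalid field is read as zero. The error in each entry is at most $\omega\max\{\|\bv\|/\sqrt J,2^{-N}\}$. The quantizer $\mathcal Q$ for a whole vector $\bv\in[-1,1]^D$ therefore uses $\mathcal{O}(\kappa D)$ bits and satisfies
\begin{equation}
\|\mathcal Q(\bv)-\bv\|\le\omega\|\bv\|+\epsilon\sqrt D.
\label{eq:quant}
\end{equation}

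\emph{Scheme.} Let $\Pi$ denote clipping to $[0,1]^D$. The server keeps $\x_r$ and client $k$ keeps $\x_r^k$, all initially zero. In round $r$, the clients upload their gradients, and the server computes
\[
\y_r=\Pi\Big(\x_r-\frac1{\kappa K}\sum_k\nabla f_k(\x_r^k)\Big),\qquad
\x_{r+1}=\Pi\big(\x_r+\mathcal Q(\y_r-\x_r)\big).
\]
It delivers $\mathcal Q(\y_r-\x_r)$ by Theorem~\ref{thm:ach}(a) with $b=\epsilon^3$ and $\rho=\Lambda^{1/3}$, padding to $3N\le3D$ bits if necessary. Each client applies the same update to $\x_r^k$, using its decoded increment.

After $R=\lceil2\kappa\ln(1/\epsilon)\rceil$ rounds, the server delivers $\x_R$ in the same way, in fixed-point form with $N$ fractional digits and a constant range. In total, $\mathcal{O}(\kappa^2DN)$ bits are delivered, at energy $\mathcal{O}(\Lambda(K,\epsilon)^{1/3})$ per bit.

\emph{Accuracy.} Put $\zeta_r^2=\frac1K\sum_k\|\x_r^k-\x_r\|^2$. A coordinate of $\x_r^k$ can differ from that of $\x_r$ only if a bit of its field has been wrong in some round, and the difference is then at most one. For small $\epsilon$, this gives
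\[
\E[\zeta_r^2]\le D\cdot R\cdot\mathcal{O}(\kappa N)\,\epsilon^3\le D\epsilon^2.
\]

Let $\delta_r=\|\x_r-\w^*\|$. An exact gradient step of size $1/\kappa$ contracts the distance to $\w^*$ by the factor $1-1/\kappa$, and $\Pi$ does not increase this distance. The averaged gradient differs from $\nabla f(\x_r)$ by at most $\kappa\zeta_r$. Hence $\|\y_r-\w^*\|\le(1-1/\kappa)\delta_r+\zeta_r$ and $\|\y_r-\x_r\|\le2\delta_r+\zeta_r$. Combining these with \eqref{eq:quant} gives
\[
\delta_{r+1}\le\Big(1-\frac1{2\kappa}\Big)\delta_r+2\zeta_r+\epsilon\sqrt D.
\]
Since $\delta_0\le\sqrt D$, Minkowski's inequality yields $(\E[\delta_R^2])^{1/2}\le(1+6\kappa)\epsilon\sqrt D$. The final delivery has mean square error $\mathcal{O}(\epsilon^2+N\epsilon^3)$ per parameter. The clients' final mean square error per parameter is therefore $\mathcal{O}(\kappa^2\epsilon^2)$, which is at most $\epsilon$ when $\epsilon$ is small.

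\begin{thebibliography}{99}

\bibitem{mcmahan}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{qu}
L.~Qu, Y.~Mao, S.~Song, and C.-Y. Tsui, ``Energy-efficient channel decoding for wireless federated learning: Convergence analysis and adaptive design,'' arXiv:2407.13703, 2024.

\bibitem{amiri}
M.~M. Amiri, D.~G\"und\"uz, S.~R. Kulkarni, and H.~V. Poor, ``Convergence of federated learning over a noisy downlink,'' \emph{IEEE Trans. Wireless Commun.}, vol.~21, no.~3, pp. 1422--1437, 2022.

\bibitem{wei}
X.~Wei and C.~Shen, ``Federated learning over noisy channels: Convergence analysis and design examples,'' \emph{IEEE Trans. Cogn. Commun. Netw.}, vol.~8, no.~2, pp. 1253--1268, 2022.

\bibitem{upadhyay}
A.~Upadhyay and A.~Hashemi, ``Improved convergence analysis and SNR control strategies for federated learning in the presence of noise,'' arXiv:2307.07406, 2023.

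\bibitem{zhangmou}
R.~Zhang and W.~Mou, ``Federated learning over physical channels: Adaptive algorithms with near-optimal guarantees,'' arXiv:2509.02538, 2025.

\bibitem{hu}
C.-H. Hu, Z.~Chen, and E.~G. Larsson, ``Mixed-timescale differential coding for downlink model broadcast in wireless federated learning,'' arXiv:2607.13119, 2026.

\bibitem{qin}
Z.~Qin, Z.~Jin, J.~Huang, M.~Xiao, and X.~Chen, ``Rateless coding for efficient model broadcast in federated learning,'' arXiv:2611.15499, 2026.

\bibitem{waterslide}
A.~Sahai and P.~Grover, ``The price of certainty: `Waterslide curves' and the gap to capacity,'' arXiv:0801.0352, 2008.

\bibitem{gws}
P.~Grover, K.~A. Woyach, and A.~Sahai, ``Towards a communication-theoretic understanding of system-level power consumption,'' arXiv:1010.4855, 2010.

\bibitem{grover}
P.~Grover, ```Information-friction' and its implications on minimum energy required for communication,'' arXiv:1401.1059, 2014.

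\bibitem{blake}
C.~G. Blake and F.~R. Kschischang, ``Energy, latency, and reliability tradeoffs in coding circuits,'' arXiv:1602.04026, 2016.

\bibitem{elias}
P.~Elias, ``Error-free coding,'' \emph{Trans. IRE Prof. Group Inf. Theory}, vol.~4, no.~4, pp. 29--37, 1954.

\bibitem{forney}
G.~D. Forney, Jr., \emph{Concatenated Codes}. Cambridge, MA, USA: MIT Press, 1966.

\bibitem{schulman}
L.~J. Schulman, ``Coding for interactive communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, pp. 1745--1756, 1996.

\bibitem{sahai}
A.~Sahai, ``Why block length and delay behave differently if feedback is present,'' arXiv:cs/0610138, 2006.

\bibitem{kn}
E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}. Cambridge, U.K.: Cambridge Univ. Press, 1997.

\bibitem{lin}
C.-Y. Lin, V.~Kostina, and B.~Hassibi, ``Differentially quantized gradient methods,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~9, 2022.

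\bibitem{qsgd}
D.~Alistarh, D.~Grubic, J.~Li, R.~Tomioka, and M.~Vojnovic, ``QSGD: Communication-efficient SGD via gradient quantization and encoding,'' in \emph{Proc. NeurIPS}, 2017.

\end{thebibliography}

\end{document}
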